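# A Short Proof of the Dual Characterization of Set Containment for Consistent Convex Set-Valued Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Sisarat, Wangkeeree and Lee characterized, through epigraphs of conjugate functions, the containment of the solution set of a convex set-valued system in a reverse convex set. We prove their main theorem by separating a lifted epigraph from the dual of the characteristic cone. No conjugate calculus, minimax theorem or earlier Farkas lemma is used. The setting is finite-dimensional. As in the original, the constraint map is cone-convex with lower semicontinuous scalarizations, and its values are compact or have least elements. The system must be consistent, a hypothesis that the original proof uses and that cannot be removed. The map defining the container needs only to be cone-convex with nonempty values.

**Keywords** Set containment · Cone-convex set-valued maps · Characteristic cone · Convex separation

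**Mathematics Subject Classification** 54C60 · 52A41 · 90C46

## 1 Introduction

A dual characterization of a set containment is a certificate that every solution of one system solves another. Mangasarian [1] gave such certificates for finite systems, and Jeyakumar [2] treated infinite convex systems by means of epigraphs of conjugate functions. Sisarat, Wangkeeree and Lee [3] extended this theory to set-valued maps. For cone-convex maps $G$ and $F$ satisfying suitable regularity conditions, their main result [3, Theorem 1] characterizes the inclusion

$$A:=\{x: G(x)\cap -S\neq\emptyset\}\subseteq\{x: F(x)\cap-\operatorname{int}K=\emptyset\}$$

in terms of a characteristic cone $C(G,S)$.

The proof in [3], the only one we know for this theorem, first scalarizes $F$ by separation. It then splits the conjugate of a sum, using the continuity of finite convex functions and the conjugate sum rule. Finally it identifies the epigraph of the support function of $A$ with $\operatorname{cl}C(G,S)$. This last step rests on Sion's minimax theorem, the formula for the conjugate of a supremum, and [2, Lemma 3.1]. Related results for single-valued maps, such as [4, Theorem 3.7] and [5, Sect. 4], also pass through a formula for the conjugate of the objective plus the indicator function of $A$.

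Our aim is to show that the splitting and the identification are both unnecessary. The set $A$ is a slice of the dual cone of $C(G,S)$. We separate a lifted epigraph of $F$ from this whole cone, rather than from the slice. The normal of the separating hyperplane is then the entire certificate, and its membership in $\operatorname{cl}C(G,S)$ is just the bipolar theorem. The argument covers both alternatives of Assumption (A) in [3], and it needs neither the properness and semicontinuity assumptions on $F$ nor the closedness of $K$. We do assume $A\ne\emptyset$. This is omitted from the statement in [3] but invoked in its proof, and the statement is false without it (Example 1).

The ingredients are classical. Linearizing a convex system through epigraphs of conjugates goes back at least to [2,6]. Homogenization and polarity are standard tools for inequality systems [7,8], and the dual of the characteristic cone also appears in the proof of [5, Theorem 4.3]. Conjugates are read on the graph of a set-valued map in [9]. Our contribution is the choice of the two sets to be separated.

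Section 2 fixes notation and states the textbook facts we use. Sections 3 and 4 contain the proof, followed by two companion characterizations. Section 5 treats weak efficiency, and Sect. 6 concludes.

## 2 Notations and Preliminaries

### 2.1 Convex Sets and Functions

Cones contain the origin. For a cone $D\subseteq\mathbb R^d$, put

$$D^+:=\{w:\langle w,v\rangle\ge0\ \ \forall v\in D\},\qquad D^{+i}:=\{w:\langle w,v\rangle>0\ \ \forall v\in D\setminus\{0\}\}.$$

If $K$ is a convex cone with nonempty interior, then $K+\operatorname{int}K\subseteq\operatorname{int}K$ and $K\subseteq\operatorname{cl}(\operatorname{int}K)$, and every nonzero element of $K^+$ is positive on $\operatorname{int}K$. The conjugate of $f:\mathbb R^n\to\mathbb R\cup\{\pm\infty\}$ is $f^*(u):=\sup_x\{\langle u,x\rangle-f(x)\}$.

We cite only the following forms of the separation theorem, all from [7].

- **(S1)** If $P,Q\subseteq\mathbb R^d$ are disjoint nonempty convex sets and $Q$ is a cone, then some nonzero linear functional is $\le 0$ on $P$ and $\ge0$ on $Q$ (Theorems 11.3 and 11.7).
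- **(S2)** If a nonempty closed convex set misses $0$, then some linear functional has a positive infimum on it (Corollary 11.4.2).
- **(S3)** $D^{++}=\operatorname{cl}D$ for every convex cone $D$ (Theorem 14.1).
- **(S4)** A proper lower semicontinuous convex function is the supremum of its affine minorants (Theorem 12.1).

### 2.2 Set-Valued Maps

For $H:\mathbb R^n\rightrightarrows\mathbb R^q$, write $\operatorname{dom}H:=\{x:H(x)\ne\emptyset\}$, $\operatorname{gph}H:=\{(x,y):y\in H(x)\}$ and $H(E):=\bigcup_{x\in E}H(x)$. Given a convex cone $D\subseteq\mathbb R^q$, the map $H$ is *$D$-convex* if

$$tH(x_1)+(1-t)H(x_2)\subseteq H(tx_1+(1-t)x_2)+D$$

for all $x_1,x_2\in\operatorname{dom}H$ and $t\in[0,1]$. For $\nu\in\mathbb R^q$, let

$$\varphi_{\nu\circ H}(x):=\inf\{\langle\nu,y\rangle:y\in H(x)\},\qquad \inf\emptyset:=+\infty .$$

If $H$ is $D$-convex, then each set $H(x)+D$ is convex (take $x_1=x_2$), and $\varphi_{\nu\circ H}$ is convex for $\nu\in D^+$ (apply $\nu$ to the inclusion). For any $H$ and $\nu$, the definitions give

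$$(u,\alpha)\in\operatorname{epi}(\varphi_{\nu\circ H})^*\iff \langle u,x\rangle-\alpha\le\langle\nu,y\rangle\quad\forall (x,y)\in\operatorname{gph}H. \tag{1}$$

From now on, $S\subseteq\mathbb R^m$ is a closed convex cone, $G:\mathbb R^n\rightrightarrows\mathbb R^m$ has nonempty domain, and

$$A:=\{x\in\mathbb R^n:G(x)\cap-S\ne\emptyset\},\qquad C:=C(G,S):=\bigcup_{\mu\in S^+}\operatorname{epi}(\varphi_{\mu\circ G})^*.$$

Following [3], we call $G$ *nonnegatively $S$-lsc* if $\varphi_{\mu\circ G}$ is lower semicontinuous for every $\mu\in S^+$. *Assumption (A)* means that one of the following holds.

- **(A1)** For every $x\in\operatorname{dom}G$, some $z\in G(x)$ satisfies $\varphi_{\mu\circ G}(x)=\langle\mu,z\rangle$ for all $\mu\in S^+$.
- **(A2)** For every $x\in\operatorname{dom}G$, the set $G(x)$ is compact.

In either case $\varphi_{\mu\circ G}$ is proper for $\mu\in S^+$, because the infimum is attained on $\operatorname{dom}G$. In either case $G(x)+S$ is also closed. Under (A2) it is the sum of a compact set and a closed set. Under (A1) we have $G(x)-z\subseteq S^{++}=S$, so it equals $z+S$.

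## 3 The Dual of the Characteristic Cone

The next statement replaces Propositions 1 and 2 of [3].

**Proposition 1** *Let $G$ be $S$-convex and nonnegatively $S$-lsc, and let (A) hold. Then $C$ is a convex cone, and*

$$x\in A\iff(-x,1)\in C^+. \tag{2}$$

*Proof* The inequalities in (1) are linear and homogeneous in $(u,\alpha,\nu)$, and $S^+$ is a convex cone. Hence $C$ is a convex cone.

Let $x\in A$ and pick $z\in G(x)\cap-S$. For each $(u,\alpha)\in C$, (1) gives $\langle u,x\rangle-\alpha\le\langle\mu,z\rangle\le0$ with some $\mu\in S^+$. Thus $(-x,1)\in C^+$.

Let $x\notin A$. Then the closed convex set $G(x)+S$ misses $0$, so there is $\mu\in S^+$ with $\varphi_{\mu\circ G}(x)>0$. Indeed, if the set is empty, take $\mu=0$. Otherwise take $\mu$ from (S2); it lies in $S^+$ because it is bounded below on a translate of $S$. By (S4), $\varphi_{\mu\circ G}$ has an affine minorant $\langle u,\cdot\rangle-\alpha$ that is positive at $x$. Then $(u,\alpha)\in C$ by (1), and so $(-x,1)\notin C^+$. □

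## 4 Dual Characterizations of Set Containments

We now prove [3, Theorem 1].

**Theorem 1** *Let $G$ be $S$-convex and nonnegatively $S$-lsc, let (A) hold, and let $A\neq\emptyset$. Let $K\subseteq\mathbb R^p$ be a convex cone, let $e\in\operatorname{int}K$, and let $F:\mathbb R^n\rightrightarrows\mathbb R^p$ be $K$-convex with $\operatorname{dom}F=\mathbb R^n$. The following are equivalent:*

(i) $A\subseteq\{x\in\mathbb R^n:F(x)\cap-\operatorname{int}K=\emptyset\}$;

(ii) *some $\lambda\in K^+\setminus\{0\}$ with $\langle\lambda,e\rangle=1$ satisfies*

$$(0,0)\in\operatorname{epi}(\varphi_{\lambda\circ F})^*+\operatorname{cl}C. \tag{3}$$

*Proof* By (1), condition (3) says that there is $(u,\alpha)\in\operatorname{cl}C$ with

$$\alpha-\langle u,x\rangle\le\langle\lambda,y\rangle\quad\forall(x,y)\in\operatorname{gph}F. \tag{4}$$

By (2), whenever $(u,\alpha)\in\operatorname{cl}C$, the left side of (4) is nonnegative for $x\in A$.

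[(i)⇒(ii)] In $\mathbb R^n\times\mathbb R\times\mathbb R^p$, consider

$$P:=\{(-x,1,y+k):(x,y)\in\operatorname{gph}F,\ k\in\operatorname{int}K\},\qquad Q:=C^+\times\{0\}.$$

The set $P$ is nonempty, and it is convex because $F$ is $K$-convex. The set $Q$ is a convex cone. They are disjoint, since a common point would have $x\in A$ by (2) and $y=-k\in-\operatorname{int}K$, contrary to (i).

By (S1), some nonzero functional $(u,\alpha,-\lambda)$ is $\ge0$ on $Q$ and $\le 0$ on $P$. The first property says that $(u,\alpha)\in C^{++}=\operatorname{cl}C$. The second reads

$$\alpha-\langle u,x\rangle\le\langle\lambda,y+k\rangle\quad\forall(x,y)\in\operatorname{gph}F,\ k\in\operatorname{int}K.$$

Replace $k$ by $tk$ with $t>0$. Letting $t\to0$ gives (4), and letting $t\to+\infty$ gives $\lambda\in K^+$.

Suppose $\lambda=0$. By (4), the affine function $\alpha-\langle u,\cdot\rangle$ is nonpositive on $\operatorname{dom}F=\mathbb R^n$, hence constant. It is nonnegative on $A\ne\emptyset$, so it vanishes and $(u,\alpha,\lambda)=0$, a contradiction. Thus $\lambda\neq0$ and $\langle\lambda,e\rangle>0$. Dividing $(u,\alpha,\lambda)$ by $\langle\lambda,e\rangle$ yields (ii).

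[(ii)⇒(i)] By (4), $\lambda$ is nonnegative on $F(A)$, whereas it is negative on $-\operatorname{int}K$. □

The next example shows that consistency is needed, even under all the hypotheses listed in [3].

**Example 1** Let $n=m=p=1$, $S=K=\mathbb R_+$, $e=1$, $G(x):=\{1\}$ and $F(x):=\{x\}$. Both maps are single-valued and affine, so every hypothesis listed in [3, Theorem 1] holds. Since $A=\emptyset$, (i) is true. However, $C=\{0\}\times\mathbb R$, and the only admissible multiplier $\lambda=1$ gives $\operatorname{epi}(\varphi_{\lambda\circ F})^*=\{1\}\times\mathbb R_+$. Hence (ii) is false. A similar unstated hypothesis in a scalar Farkas lemma is discussed in [5].

**Remark** Let $\sigma_A(u):=\sup_{x\in A}\langle u,x\rangle$. The identity $\operatorname{epi}\sigma_A=\operatorname{cl}C$, on which the proof in [3] depends, is here a consequence of the theorem. Take $K=\mathbb R_+$, $e=1$ and $F(x):=\{\alpha-\langle u,x\rangle\}$. Then (i) means $(u,\alpha)\in\operatorname{epi}\sigma_A$. Since $(0,1)\in C$, (ii) means $(u,\alpha)\in\operatorname{cl}C$.

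A $K$-convex map is convex with respect to every larger convex cone. The other two containment theorems of [3] therefore follow by changing the cone in Theorem 1. The first is [3, Theorem 3], with $A\neq\emptyset$ made explicit.

**Corollary 1** *Let $G$ be as in Theorem 1, with $A\ne\emptyset$. Let $K\subseteq\mathbb R^p$ be a closed convex cone, and let $F$ be $K$-convex with $\operatorname{dom}F=\mathbb R^n$. Then $F(A)\subseteq K$ if and only if (3) holds for every $\lambda\in K^+$.*

*Proof* For $\lambda=0$, (3) always holds. For $\lambda\in K^+\setminus\{0\}$, apply Theorem 1 to the half-space $\{y:\langle\lambda,y\rangle\ge0\}\supseteq K$ with $e:=\lambda/\|\lambda\|^2$. The only admissible multiplier is $\lambda$, so (3) holds exactly when $\lambda$ is nonnegative on $F(A)$. Now use $K^{++}=K$. □

**Corollary 2** *Let $G$ be as in Theorem 1, with $A\ne\emptyset$. Let $K\subseteq\mathbb R^p$ be a convex cone, let $e\in K\setminus\{0\}$, and let $F$ be $K$-convex with $\operatorname{dom}F=\mathbb R^n$. The following are equivalent:*

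(i) *some convex cone $\widehat K\ne\mathbb R^p$ with $K\setminus\{0\}\subseteq\operatorname{int}\widehat K$ satisfies $F(A)\cap-\widehat K\subseteq\{0\}$;*

(ii) *(3) holds for some $\lambda\in K^{+i}$ with $\langle\lambda,e\rangle=1$.*

*Proof* [(i)⇒(ii)] Since $0\notin\operatorname{int}\widehat K$, the set $F(A)$ misses $-\operatorname{int}\widehat K$. Apply Theorem 1 to $\widehat K$. The resulting multiplier is positive on $\operatorname{int}\widehat K\supseteq K\setminus\{0\}$.

[(ii)⇒(i)] Apply Theorem 1 to $\widehat K:=\{y:\langle\lambda,y\rangle>0\}\cup\{0\}$. □

**Remark** Corollary 2 is a corrected form of [3, Theorem 2]. The printed version asks for $F(x)\cap-\widehat K=\{0\}$ for $x\in A$, which (ii) does not imply (take $K=\mathbb R_+$ and $F\equiv\{1\}$). Its proof also uses $A\ne\emptyset$ and $\widehat K\ne\mathbb R^p$.

## 5 Application to Weakly Efficient Solutions

Consider minimizing $F$ over $A$ with respect to $K$. A point $\bar x\in A$ is *weakly efficient* if $(F(A)-\bar y)\cap-\operatorname{int}K=\emptyset$ for some $\bar y\in F(\bar x)$. We recover [3, Theorem 4].

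**Theorem 2** *Under the hypotheses of Theorem 1, a point $\bar x\in A$ is weakly efficient if and only if there are $\bar y\in F(\bar x)$ and $\lambda\in K^+$ with $\langle\lambda,e\rangle=1$ such that*

$$(0,-\langle\lambda,\bar y\rangle)\in\operatorname{epi}(\varphi_{\lambda\circ F})^*+\operatorname{cl}C.$$

*Proof* Apply Theorem 1 to $F(\cdot)-\bar y$. By (1), this shift translates $\operatorname{epi}(\varphi_{\lambda\circ F})^*$ by $(0,\langle\lambda,\bar y\rangle)$. □

## 6 Conclusions

For consistent systems, the main theorem of [3] reduces to two observations. The feasible set is a slice of the dual of the characteristic cone, and a hyperplane separating that dual cone from the lifted epigraph of $F$ is the required certificate. The regularity assumptions on $G$ serve only the first observation. The second uses only the cone-convexity and nonempty values of $F$.
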